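\documentclass[11pt]{article}

\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{When Hidden Task Difficulty Unravels Persuasion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An evaluator privately knows how the return to an agent's effort depends on his ability. She chooses a public test of ability and may burn money before and after the result. No test can verify what she knows. Suppose effort is continuous, payoffs are linear in the return, and a perfect test is free. Suppose also that, at each level of return, the agent cannot rule out a task on which ability is irrelevant. Then in every equilibrium that satisfies D1 after each result, he acts as if he knew both the task and his ability. This holds however unlikely those tasks are, and even if the evaluator would reveal nothing were the task public. An explicit bound covers arbitrary priors and test prices. If money can be spent only in advance and the agent knows only ordinal restrictions on returns, least-cost separation with a free perfect test gives the same outcome for general single-crossing payoffs.
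\end{abstract}

\section{Introduction}
\label{sec:introduction}

A manager who screens a trainee, or a teacher who sets a placement exam, usually wants more effort than the person tested would choose to supply. If she also designs the test, she has a reason to blur it, since a sharp result would tell some people that effort is not worth their while. This is the familiar prediction of Bayesian persuasion. It presumes that both sides know what a given ability is worth on the job at hand. Often only the evaluator does.

\citet{IL2025} show that this asymmetry can create information. They study two tasks, two ability levels, and one diagnostic, and find a parameter region in which the diagnostic is bought only when difficulty is hidden. They set aside the design of the test.

This paper asks how far the effect goes when the evaluator can choose the test. One might expect it to vanish. She could burn money to make her claim about the task credible, and then run the coarse test she would have preferred anyway. We give conditions under which she instead loses the power to persuade altogether.

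In our model a task is a profile of returns to effort, one for each of finitely many abilities. Profiles may cross in any way. The evaluator knows the profile, and neither player knows the ability. She chooses a public test and may spend money conspicuously before and after its result. The agent then chooses a continuous effort at a convex cost. Payoffs are linear in the return, and the evaluator may also value effort for its own sake. Call a task \emph{flat} if its return does not depend on ability.

Our main result is an unraveling theorem. Suppose that a perfect test is free and that the support of the prior contains the flat tasks. Impose D1 after every result, with all tasks in that support as candidates. Then \emph{in every equilibrium the agent supplies his full-information effort}. The flat tasks may have arbitrarily small total probability, and the rest of the prior is unrestricted. An evaluator who would reveal nothing about ability on a publicly known task can thus be led to reveal everything by a slight doubt about that task.

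This follows from a bound that holds for every prior and every menu of priced tests (Theorem~\ref{thm:main}). The agent does at least as well as if he knew the task and bought his own test, up to an explicit error that vanishes as the flat tasks come close to the support.

The reason is that an evaluator who must spend in order to be believed is in effect buying effort. Evaluators with flat tasks learn nothing useful from a test, but they can copy any test, and their incentives fix the price of effort. Net of that price, the evaluator's payoff equals the agent's, so she wants the information he wants. The main step is to show that no equilibrium offers a discount after some particular test. Under D1, any discount is worth most to the evaluator with the highest expected return. The highest flat task has that position after every result of every test, and the flat tasks beneath it leave it no rent.

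Two further results concern the timing of \citet{IL2025}, in which all spending precedes the result. Both describe least-cost separating equilibria. Theorem~\ref{thm:advance} obtains full-information effort for general single-crossing payoffs, provided that a perfect test is free and the set of tasks is closed under monotone transformations of returns. Theorem~\ref{thm:binary} treats binary effort, with flat tasks in the support and a finite menu in which coarser tests cost no more. There the evaluator chooses the test that maximizes the smaller of the two players' public-difficulty payoffs. We also show by example that spending after the result and linearity cannot be dropped from the main theorem.

The paper belongs first to the literature on persuasion \citep{KG2011} by an informed sender \citep{PerezRichet2014,Hedlund2017,AlonsoCamara2018,ChenZhang2020,KoesslerSkreta2023,Jiang2024}. The nearest result is that of \citet{Hedlund2017}, whose refined equilibria either separate the sender's types or disclose the state fully. \citet{Jiang2024} applies D1 with costly experiments and finds that private information can raise or lower informativeness. In these papers an experiment can provide evidence about what the sender knows. Here its result is independent of her type, and yet the agent learns all he needs about both. The same feature distinguishes our argument from the unraveling of \citet{Grossman1981} and \citet{Milgrom1981}, which requires verifiable types.

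The tools come from signaling. Conspicuous spending makes claims credible in \citet{Hermalin1998} and \citet{AustenSmithBanks2000}, and \citet{BenabouTirole2003} study what a principal's conduct reveals about the task. Our analysis of play after a single result adapts the D1 arguments of \citet{ChoSobel1990} and \citet{Ramey1996}. Convexity of a separating sender's payoff is also familiar. \citet{DeMarzo2005} uses it to show that an informed issuer loses by pooling assets. Those arguments do not settle our problem, because types are multidimensional and unordered, and the choice of test is itself a signal that can alter the play that follows.

Finally, \citet{EsoSzentes2007} show that a seller who screens buyers should release all information orthogonal to their types. Our result can be read as a signaling counterpart, in which the privately informed party controls the test and writes no contract. In \citet{EkmekciKos2023} a sender whose learning is observed prefers not to learn, since she would then have to signal. Our evaluator has to signal in any case, and what she learns is public.

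\medskip
Section~\ref{sec:model} sets out the model, and Section~\ref{sec:spending} studies play after a result. Section~\ref{sec:hidden} contains the main theorem, and Section~\ref{sec:benchmark} compares it with public difficulty. Sections~\ref{sec:advance} and~\ref{sec:binary} treat advance spending. Section~\ref{sec:limits} gives the counterexamples, and Section~\ref{sec:conclusion} closes. Appendix~\ref{app:proofs} collects the proofs.

\section{Environment}
\label{sec:model}

We keep the information structure of \citet{IL2025} and enlarge the sets of tasks, abilities, and instruments.

\subsection{Tasks, ability, and effort}

There is an evaluator (she) and an agent (he). Ability \(\theta\) is drawn from a full-support prior \(\pi\) on a finite set \(\Theta\), and neither player observes it. A \emph{task} is a profile \(\Delta\in[0,1]^\Theta\), where \(\Delta(\theta)\) is the return to effort at ability \(\theta\). It is drawn independently of \(\theta\) from a Borel prior \(\rho\) with support \(T\). Only the evaluator observes \(\Delta\), which we also call her type.

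The agent chooses effort \(e\in[0,\bar e]\). When the return is \(y\), his payoff and her payoff before spending are
\begin{equation}
\label{eq:payoffs}
w(e,y)=ye-C(e),
\qquad
v(e,y)=ye+B(e).
\end{equation}
The cost \(C\) is continuously differentiable, nondecreasing, and strictly convex, with \(C(0)=0\) and \(C'(\bar e)\geq1\). The private benefit \(B\) is continuous and nondecreasing, with \(B(0)=0\).\footnote{After rescaling, the continuous-effort payoffs of \citet{IL2025} have \(B=0\) and \(C\) quadratic.}

An agent who expects return \(m\) has a unique optimal effort \(\eta(m)\). The function \(\eta\) is continuous and nondecreasing, and \(\eta(0)=0\). Wherever \(\eta\) is positive it satisfies \(C'(\eta(m))=m\), so it is strictly increasing there. The agent's value is the convex function
\begin{equation}
\label{eq:U}
U(m)\equiv m\eta(m)-C(\eta(m))=\int_0^m\eta(y)\dd y.
\end{equation}

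\subsection{Tests and timing}

A \emph{test} \(\sigma\) assigns to each ability a distribution over finitely many results \(s\). Results of probability zero are discarded. The evaluator has a menu \(\Sigma\) of tests with prices \(\kappa(\sigma)\geq0\). The menu contains the uninformative test at price zero, and it may contain every test. The \emph{perfect} test reports \(\theta\). Menus, prices, strategies, and beliefs are Borel. Play proceeds as follows.

\begin{enumerate}[label=(\arabic*)]
\item The evaluator learns \(\Delta\).
\item She makes a public \emph{offer} \(z\): a test \(\sigma\), a budget \(K\geq\kappa(\sigma)\), and a costless, unverifiable announcement of a task.
\item The result \(s\) is publicly observed.
\item She makes a public \emph{follow-up}: further spending \(k\geq0\) and another announcement.
\item The agent chooses effort.
\end{enumerate}

Her final payoff is \(v(e,\Delta(\theta))-K-k\). Spending is unproductive, and she cannot commit at stage~(2) to her follow-up.

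Given a test, write \(m_s(\Delta)=\E[\Delta(\theta)\mid s]\), where the expectation is over ability. Define
\[
A_\sigma(\Delta)\equiv\E\,U(m_s(\Delta)),
\qquad
W(\Delta)\equiv\E\,U(\Delta(\theta)).
\]
These are the payoffs of an agent who knows the task and sees, respectively, the result of \(\sigma\) or his ability. By Jensen's inequality,
\begin{equation}
\label{eq:jensen}
U(\E\Delta(\theta))\leq A_\sigma(\Delta)\leq W(\Delta).
\end{equation}
We say there is \emph{full diagnosis} on task \(\Delta\) if \(e=\eta(\Delta(\theta))\) with probability one on that task.

\subsection{Equilibrium}

We use perfect Bayesian equilibrium and allow mixed strategies. Every type in \(T\) optimizes at every history, and the agent always best responds. His belief about \(\Delta\) is a version of its conditional distribution given the public history. He updates on \(\theta\) from the test result alone and treats \(\theta\) as independent of \(\Delta\). On path, this last requirement follows from Bayes' rule.

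After a history \(h=(z,s)\), a task matters to either player only through \(m=m_s(\Delta)\). Let
\[
M_h=\{m_s(\Delta):\Delta\in T\},
\qquad
E_h=[\eta(\min M_h),\eta(\max M_h)]
\]
be the possible expected returns and the possible best responses. Let \(\varphi_h(m)\) be the evaluator's equilibrium continuation payoff, ignoring the sunk budget. For \(k\geq0\), put
\[
D_h(m,k)=\{e\in E_h:v(e,m)-k>\varphi_h(m)\},
\]
and define \(D_h^+(m,k)\) in the same way with a weak inequality. Following \citet{BanksSobel1987} and \citet{ChoKreps1987}, say that \(m\) is \emph{eliminated} at \(k\) if, for some \(m'\in M_h\), the set \(D_h(m',k)\) is nonempty and contains \(D_h^+(m,k)\). A \emph{D1 equilibrium} is one in which, after every \(h\) and every follow-up, beliefs are concentrated on types that are not eliminated.

A type for whom the observed follow-up is optimal is never eliminated, because the actual response leaves her indifferent and makes nobody strictly better off. The requirement is therefore consistent with Bayes' rule. Note also that every task in \(T\) remains a candidate after every offer. Surprising spending can lead the agent to reconsider a task he had dismissed.\footnote{That is, we impose no support restriction on beliefs. See \citet{MTW1987} for the difficulties such restrictions create. The convention is used in the proof of Theorem~\ref{thm:main}.}

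\subsection{Flat tasks}

The \emph{flat} task \(y\one\) has return \(y\) at every ability. The only feature of the prior that enters the main theorem is
\begin{equation}
\label{eq:delta}
\delta\equiv\max_{y\in[0,1]}\ \min_{\Delta\in T}\ \max_{\theta\in\Theta}|\Delta(\theta)-y|.
\end{equation}
Thus \(\delta=0\) exactly when \(T\) contains every flat task. This is true of any prior with full support, and of any prior mixed with a small uniform weight on the flat tasks. If \(T\) contains the flat tasks at \(0,1/n,\dots,1\), then \(\delta\leq1/(2n)\).

\section{Spending and motivation}
\label{sec:spending}

We begin at stage~(4). The belief that the agent brings to this stage depends on which types made the offer, so it may be degenerate or have gaps. The following properties hold whatever that belief is. Call \(r_h(m)\equiv\varphi_h(m)-U(m)\) the evaluator's \emph{rent}.

\begin{lemma}
\label{lem:rent}
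In a D1 equilibrium, after every history \(h\):
\begin{enumerate}[label=(\roman*)]
\item every optimal follow-up of a type with expected return \(m\) elicits effort at least \(\eta(m)\);
\item for all \(m\leq m'\) in \(M_h\),
\[
0\leq r_h(m)\leq r_h(m')\leq r_h(m)+\eta(1)(m'-m).
\]
\end{enumerate}
\end{lemma}

An evaluator who is underestimated can outbid all lower types for a little more effort, and D1 obliges the agent to take the bid seriously. Her payoff therefore rises with \(m\) at a rate of at least \(\eta(m)\), which is the slope of \(U\).

A Bayesian agent is right on average. If he never works too little, he can almost never work too much.

\begin{lemma}
\label{lem:regular}
In a D1 equilibrium, for \(\rho\)-almost every task \(\Delta\), effort equals \(\eta(m_s(\Delta))\) with probability one.
\end{lemma}

The agent thus reads whatever test is run as if he knew the task. It remains to determine which test is run.

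\section{Hidden task difficulty}
\label{sec:hidden}

\subsection{A revealing equilibrium}

Suppose that \(\delta=0\) and that, after any result, the agent supplies effort \(e\) when the evaluator spends
\[
P(e)\equiv C(e)+B(e).
\]
Then \(v(e,y)-P(e)=w(e,y)\). As in a \citet{Groves1973} scheme, the evaluator maximizes the agent's payoff. She buys the effort he would choose, which justifies his response, and she values tests as he does.

\begin{proposition}
\label{prop:existence}
\begin{enumerate}[label=(\roman*)]
\item If the menu is finite, a D1 equilibrium exists for every prior.
\item If \(\delta=0\) and the perfect test is free, then for any menu there is a D1 equilibrium in which every type runs the perfect test with a zero budget and then spends \(P(\eta(\Delta(\theta)))\).
\end{enumerate}
\end{proposition}

\subsection{D1 selection}

Other equilibria need not use the schedule \(P\). A coarse test with a large budget might convince the agent that the task is a good one, so that effort comes cheaply afterwards. The main theorem limits what any such arrangement can achieve. Write \(u(\Delta)\) for the evaluator's equilibrium payoff.

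\begin{theorem}
\label{thm:main}
Fix payoffs as in \eqref{eq:payoffs}, any prior, and any menu and prices. Let
\[
\varepsilon\equiv7\delta\,\eta(1)+B(\eta(\delta)).
\]
In every D1 equilibrium, for every \(\Delta\in T\) and every test \(\sigma\) in an optimal offer of that type,
\begin{equation}
\label{eq:main}
A_\sigma(\Delta)+\varepsilon
\ \geq\ u(\Delta)\ \geq\
\sup_{\sigma'\in\Sigma}\big\{A_{\sigma'}(\Delta)-\kappa(\sigma')\big\}.
\end{equation}
Almost surely, the agent's expected payoff given the task and the offer is \(A_\sigma(\Delta)\).
\end{theorem}

The right side of \eqref{eq:main} is what the agent would obtain if he were told the task, chose the test, and paid for it. The error \(\varepsilon\) does not depend on the number of abilities, on the menu, or on the probabilities of the tasks. It is zero when \(\delta=0\).

\begin{corollary}[Unraveling]
\label{cor:unraveling}
Suppose \(\delta=0\) and the perfect test is free. Every D1 equilibrium has full diagnosis on almost every task. On almost every task, both players obtain \(W(\Delta)\), expected total spending is \(\E P(\eta(\Delta(\theta)))\), and the result identifies ability if different abilities call for different efforts.
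\end{corollary}

To see the argument, let \(\delta=0\). An evaluator with flat task \(y\one\) receives effort \(\eta(y)\) whichever test she runs. Since neighboring flat types can copy each other, her payoff is exactly \(U(y)\). Now take any offer. The type \(\one\) could make it, and by independence she would face the same distribution of results as anyone else. Her expected rent from doing so cannot exceed the budget. By Lemma~\ref{lem:rent}, her rent is the largest after every result, so nobody's expected rent exceeds the budget. An offer with test \(\sigma\) is then worth at most \(A_\sigma(\Delta)\) to type \(\Delta\), while the perfect test guarantees \(W(\Delta)\).

The theorem also applies to a fixed diagnostic. If \(\delta=0\) and the only informative test is the perfect one, it is bought on every task on which \(W(\Delta)-U(\E\Delta(\theta))\) exceeds its price. The evaluator's private benefit does not appear in this condition.

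\section{The transparency benchmark}
\label{sec:benchmark}

If \(\Delta\) is public, spending beyond the price of the test achieves nothing. The evaluator maximizes \(\E V(m_s(\Delta))-\kappa(\sigma)\), where
\[
V(m)\equiv v(\eta(m),m)=U(m)+P(\eta(m)).
\]
This is a persuasion problem in the posterior mean, of the kind studied by \citet{DworczakMartini2019}. Its shape is almost unrestricted. With \(C(e)=e^2/2\) we have \(V(m)=m^2+B(m)\), so up to an affine change of units \(V\) can approximate any continuous nondecreasing function. Every motive to withhold information comes from the term \(P(\eta(m))\), and that is the term which signaling dissipates.

\begin{proposition}
\label{prop:public}
Suppose \(\delta=0\) and the perfect test is free. Compared with public difficulty, every D1 equilibrium makes the agent weakly better off and the evaluator weakly worse off on almost every task. If \(V\) is strictly concave on the interval spanned by the returns of \(\Delta\), then the test chosen when \(\Delta\) is public leaves the expected return unchanged.
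\end{proposition}

When \(V\) is convex, the perfect test is optimal in both regimes. The two can also be at opposite extremes, even if the evaluator cares only about output.

\begin{example}
\label{ex:reversal}
Let \(B=0\) and \(C(e)=2x(1-\sqrt{1-e})\) on \([0,1-x^2]\), with \(0<x<1\). For \(m\geq x\),
\[
\eta(m)=1-\frac{x^2}{m^2},
\qquad
V(m)=m-\frac{x^2}{m},
\qquad
U(m)=m+\frac{x^2}{m}-2x.
\]
Take \(x=0.2\), two equally likely abilities, free tests, and the task \(\Delta^*=(0.2,0.8)\). If this task is public, the evaluator reveals nothing. She obtains \(0.42\) and the agent obtains \(0.18\).

Now give \(\Delta^*\) probability \(1-\alpha\) and spread \(\alpha\) uniformly over the flat tasks. For every \(\alpha\in(0,1)\) and in every D1 equilibrium, the evaluator with task \(\Delta^*\) reveals ability perfectly. Both players obtain \(0.225\).
\end{example}

The discontinuity at \(\alpha=0\) reflects a known property of D1, which responds to the support of the prior rather than to its weights. In the usual signaling model, this property affects how much the sender spends. Here it also determines what is learned about a variable of which she knows nothing.

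\section{Advance spending and nonlinear payoffs}
\label{sec:advance}

In Proposition~\ref{prop:existence}(ii) all types run the same test, so adoption need not convey anything. We now delete stage~(4) and call the result the \emph{advance game}. The offer is then the only signal, as in \citet{IL2025}. We also allow more general payoffs.

\begin{assumption}[Single crossing]
\label{ass:sc}
The functions \(w\), \(w_e\), \(v\), and \(v_y\) are continuous on \([0,\bar e]\times[0,1]\). The derivative \(w_e\) is strictly decreasing in \(e\) and strictly increasing in \(y\), with \(w_e(0,0)\leq0\) and \(w_e(\bar e,1)\leq0\). The payoff \(v\) is nondecreasing in \(e\), and \(v_y\) is strictly increasing in \(e\).
\end{assumption}

\begin{assumption}[Ordinal knowledge of tasks]
\label{ass:ordinal}
If \(\Delta\in T\) and \(g:[0,1]\to[0,1]\) is nondecreasing, then \(g\circ\Delta\in T\).
\end{assumption}

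Assumption~\ref{ass:ordinal} lets the agent know how abilities are ranked, but not the size of the returns. It holds for the set of all profiles and for the set of nondecreasing profiles. It also holds for the weakly single-peaked profiles, which include those generated by the threshold technology of \citet{IL2025}. It implies \(\delta=0\).

Let \(\eta(y)\) again be the optimal effort at a known return \(y\), and define
\begin{equation}
\label{eq:general-U}
U(y)\equiv v(0,0)+\int_0^y v_y(\eta(t),t)\dd t,
\qquad
k^*(y)\equiv v(\eta(y),y)-U(y),
\end{equation}
with \(W(\Delta)=\E U(\Delta(\theta))\) as before. Under \eqref{eq:payoffs} this agrees with \eqref{eq:U}, and \(k^*=P\circ\eta\).

An equilibrium of the advance game is \emph{separating} if each type in \(T\), with probability one, makes an offer after which the agent is sure of her task. It is \emph{least-cost} if no separating equilibrium gives any type more \citep{Riley1979,MaskinTirole1992}. D1 is defined as before, with offers in place of follow-ups and with responses that specify an effort for each result.

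\begin{theorem}
\label{thm:advance}
In the advance game, suppose Assumptions~\ref{ass:sc} and~\ref{ass:ordinal} hold and the perfect test is free.
\begin{enumerate}[label=(\roman*)]
\item There is a separating equilibrium satisfying D1 in which type \(\Delta\) runs the perfect test with budget \(\E k^*(\Delta(\theta))\) and obtains \(W(\Delta)\).
\item No separating equilibrium gives any type \(\Delta\) more than \(W(\Delta)\).
\item Every least-cost separating equilibrium has full diagnosis on every task.
\end{enumerate}
\end{theorem}

The imitators who matter now are those whose task is \(\Delta\) with returns capped at some level \(\lambda\). Raising the cap slightly increases the return only for the abilities that have reached it. An evaluator can therefore earn more than her nearest imitator only through the effort of those agents. Their return is the highest on the capped task, so any blurring of the test lowers their effort. Whatever she gains by inducing other agents to work, the imitator gains too, and she must burn it.

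\section{Binary effort}
\label{sec:binary}

With binary effort, the advance game has a closed-form solution even when tests are costly. Let \(e\in\{0,1\}\), \(w(e,y)=(y-x)e\), and \(v(e,y)=ye\), where \(0<x<1\). The agent works when indifferent. These are the baseline payoffs of \citet{IL2025}, with the agent's payoff measured in units of success. On a public task, a test gives the agent and the evaluator
\[
R_\sigma(\Delta)=\E\big[(m_s(\Delta)-x)_+\big],
\qquad
S_\sigma(\Delta)=\E\big[m_s(\Delta)\,\mathbb{I}\{m_s(\Delta)\geq x\}\big]-\kappa(\sigma).
\]
Say that the menu is \emph{closed under merging} if merging results of an available test gives an available test with no higher price.

\begin{theorem}
\label{thm:binary}
In the binary-effort advance game, suppose \(\delta=0\) and the menu is finite and closed under merging. A least-cost separating equilibrium exists. In every such equilibrium, type \(\Delta\) obtains
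\begin{equation}
\label{eq:maxmin}
\max_{\sigma\in\Sigma}\ \min\{R_\sigma(\Delta),S_\sigma(\Delta)\}
\end{equation}
and runs a test that attains this maximum. On each task, the agent does at least as well as under some test that is optimal for the evaluator when the task is public.
\end{theorem}

A self-interested evaluator thus selects the test by an egalitarian rule. As an illustration, add the flat tasks to Example~1 of \citet{IL2025}. On their difficult task, \((R,S)\) equals \((0.24,0.74)\) without the diagnostic and \((0.27,0.32)\) with it. The evaluator declines the diagnostic when the task is public, since \(0.74>0.32\), and buys it when the task is hidden, since \(0.27>0.24\). On their easy task the diagnostic has \(S<0\), and she never buys it. Formula~\eqref{eq:maxmin} reproduces their pattern of adoption.

\section{When unraveling fails}
\label{sec:limits}

The next proposition shows what goes wrong without three of the hypotheses above. In part~(iii), D1 is applied after each result to the types' conditional expected payoffs.

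\begin{proposition}
\label{prop:limits}
\begin{enumerate}[label=(\roman*)]
\item In the advance game with payoffs \eqref{eq:payoffs} and \(\delta=0\), there is a separating equilibrium satisfying D1 in which every type runs the uninformative test.
\item In the advance game with payoffs \eqref{eq:payoffs}, let \(B=0\), let the menu be finite and free, and let \(T=\{t\Delta^*:0\leq t\leq1\}\) for some \(\Delta^*\neq0\). Least-cost separating equilibria exist. In each of them, every type with \(t>0\) runs a test that would be optimal if her task were public.
\item In the game with follow-ups, there are payoffs satisfying Assumption~\ref{ass:sc} and a prior with \(\delta=0\) for which, although the perfect test is free, some D1 equilibrium fails full diagnosis with positive probability.
\end{enumerate}
\end{proposition}

By part~(i), Theorem~\ref{thm:main} needs spending after the result, and D1 cannot replace least-cost separation in Theorem~\ref{thm:advance}. By part~(ii), it matters what is hidden: uncertainty about the scale of returns alone can leave persuasion intact. In part~(iii), the two players rank tasks differently when ability is unresolved. A task that the agent regards as promising then need not be one whose evaluator is eager to spend, and pooling survives.

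\section{Conclusion}
\label{sec:conclusion}

\citet{IL2025} found that hiding the task can produce some information about the agent. We have shown that it can produce all the information he needs, even when the evaluator designs the test and would otherwise reveal nothing. With continuous effort, linear payoffs, a free perfect test, and spending after the result, this happens in every D1 equilibrium once flat tasks are possible. With advance spending and only ordinal knowledge of tasks, it is the least-cost separating outcome for general single-crossing payoffs.

The agent's gain is not a gain in total surplus in general, since the evaluator burns money to deliver it. Our conditions on the set of tasks are also sufficient rather than necessary, and an exact characterization remains open. Within those conditions, control over the test does not let the evaluator manipulate effort, because she must also convince the agent of what the result means.

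\appendix

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:rent}]
Fix \(h\) and drop it from the notation. For \(m\in M\), let \(e(m)\) be the effort elicited by some optimal follow-up. Every type can copy that follow-up, so
\begin{equation}
\label{eq:subgradient}
\varphi(y)\geq\varphi(m)+(y-m)e(m)
\qquad(y,m\in M).
\end{equation}
Hence \(\varphi\) is nondecreasing and \(\eta(1)\)-Lipschitz on the compact set \(M\). For \(e\in E\), define
\[
g_e(y)=v(e,y)-\varphi(y),
\qquad
L_e=\{y\in M:\eta(y)\leq e\}.
\]
The number \(g_e(y)\) is the most that type \(y\) would pay for effort \(e\). The set \(L_e\) is compact and contains \(\min M\).

\emph{An implication of D1.} We claim that no \(e\in E\) and \(m\in M\) satisfy
\begin{equation}
\label{eq:outbid}
g_e(m)>0
\quad\text{and}\quad
g_e(m)>g_e(y)\ \text{ for all }y\in L_e.
\end{equation}
Otherwise, choose \(k'\) with \(\max\{0,\max_{L_e}g_e\}<k'<g_e(m)\). Since \(v\) is nondecreasing in effort, every \(y\in L_e\) has
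\[
D^+(y,k')\subseteq[e,\max E]\subseteq D(m,k'),
\]
and is eliminated at \(k'\). The belief after \(k'\) is therefore concentrated on the interval \(\{y\in[0,1]:\eta(y)>e\}\), which then contains its mean. The agent's effort exceeds \(e\). Type \(m\) obtains at least \(v(e,m)-k'>\varphi(m)\), a contradiction.

\emph{Part (i).} Suppose an optimal follow-up of type \(m\) costs \(k\) and elicits \(e_0<\eta(m)\). Then \(m>0\). Take \(e\in(e_0,\eta(m))\). Since every type can copy this follow-up,
\[
g_e(y)\leq k+y(e-e_0)+B(e)-B(e_0),
\]
with equality at \(y=m\). The right side is strictly increasing in \(y\) and positive at \(m\). Every \(y\in L_e\) is below \(m\). So \eqref{eq:outbid} holds, which is impossible.

\emph{Part (ii).} Extend \(\varphi\) to \([\min M,\max M]\) by linear interpolation across the gaps of \(M\). The extension is Lipschitz, and \eqref{eq:subgradient} holds for all \(y\) in this interval. At any \(m\in M\) inside the interval where \(\varphi\) is differentiable, part~(i) gives \(\varphi'(m)=e(m)\geq\eta(m)\).

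Now let \((m,m')\) be a gap of \(M\), and let \(\psi\) be the slope across it. By \eqref{eq:subgradient}, \(\psi\geq e(m)\). Suppose \(\psi<\eta(m')\), and take \(e\in(\psi,\eta(m'))\). Then
\[
g_e(m')-g_e(m)=(m'-m)(e-\psi)>0.
\]
Also \(g_e(m)\geq g_{e(m)}(m)\geq0\), because \(g_{e(m)}(m)\) is what type \(m\) spends. Every \(y\in L_e\) satisfies \(y\leq m\), so by \eqref{eq:subgradient},
\[
g_e(y)-g_e(m)\leq(y-m)(e-e(m))\leq0.
\]
Thus \(e\) and \(m'\) satisfy \eqref{eq:outbid}, which is impossible. Hence \(\psi\geq\eta(m')\).

We conclude that \(\varphi'\geq\eta=U'\) almost everywhere, so \(r\) is nondecreasing. The type \(m_0=\min M\) can spend nothing and obtain at least \(v(\eta(m_0),m_0)\geq U(m_0)\), so \(r\geq0\). The last inequality in~(ii) holds because \(\varphi\) is \(\eta(1)\)-Lipschitz and \(U\) is nondecreasing.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Under the equilibrium distribution, let \(m=m_s(\Delta)\), and let \(\hat m\) be its expectation given the whole public history. Effort is \(\eta(\hat m)\). Lemma~\ref{lem:rent}(i) gives \(\eta(m)\leq\eta(\hat m)\) almost surely. On the event \(\eta(\hat m)=0\), the two efforts coincide. On the event \(\eta(\hat m)>0\), strict monotonicity gives \(m\leq\hat m\). This event is determined by the public history, and \(\hat m\) is the conditional mean of \(m\), so \(m=\hat m\) almost surely on it. Therefore \(e=\eta(m)\) almost surely. Conditioning on \(\Delta\) completes the proof.
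\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:existence}]
We use the standard least-cost separating continuation after every result. Fix a test and a result, with set of expected returns \(M\), and let \(m_0=\min M\). For \(y\in[m_0,\max M]\), write \(y^+=\min\{m\in M:m\geq y\}\). Define
\[
\varphi(y)=v(\eta(m_0),m_0)+\int_{m_0}^y\eta(t^+)\dd t,
\qquad
k(m)=v(\eta(m),m)-\varphi(m)\quad(m\in M).
\]
The function \(\varphi\) is convex, and \(\eta(m)\) is a subgradient at each \(m\in M\). Hence
\begin{equation}
\label{eq:ic-cont}
v(\eta(m'),m)-k(m')=\varphi(m')+(m-m')\eta(m')\leq\varphi(m)
\qquad(m,m'\in M).
\end{equation}
The function \(k(\cdot)\) is continuous, \(k(m_0)=0\), and \eqref{eq:ic-cont} shows that it is nondecreasing.

Type \(\Delta\) announces \(\Delta\) and spends \(k(m_s(\Delta))\). The agent believes any announcement that comes with the prescribed spending. After any other follow-up, with spending \(k\), he believes in a task whose expected return is the largest \(m\in M\) with \(k(m)\leq k\). Taking the lexicographically first such task makes the belief Borel. By \eqref{eq:ic-cont}, the prescribed follow-ups are optimal. Beliefs satisfy Bayes' rule.

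To check D1, let \(m\) be the believed return. If \(k=k(m)\), the follow-up is optimal for that type, so she is not eliminated. If \(k>k(m)\) and \(m=\max M\), then by \eqref{eq:ic-cont} no type gains under any response, and nobody is eliminated. In the remaining case, continuity of \(k(\cdot)\) implies that \(m\) has a successor \(m'\) in \(M\), with \(k(m)<k<k(m')\). The expression \(v(e,m)-\varphi(m)\) equals \(k(m)\) at \(e=\eta(m)\) and \(k(m')\) at \(e=\eta(m')\). It therefore equals \(k\) at some intermediate \(e\). This \(e\) is a subgradient of \(\varphi\) at \(m\), so it leaves \(m\) indifferent and makes no type strictly better off. Again \(m\) is not eliminated.

These continuations do not depend on the budget or on the first announcement. At stage~(2), each type sets \(K=\kappa(\sigma)\) and maximizes \(\E\varphi(m_s(\Delta))-\kappa(\sigma)\). With a finite menu, she takes the first maximizer in a fixed order. This proves~(i).

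If \(\delta=0\), then \(M=[0,1]\) after every result. Thus \(\varphi=U\) and \(k(m)=P(\eta(m))\), and unexplained follow-ups can be attributed to flat tasks. By \eqref{eq:jensen}, a free perfect test is optimal in any menu. This proves~(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The distribution of results does not depend on the task. An offer \(z\) with test \(\sigma\) and budget \(K\) is therefore worth
\begin{equation}
\label{eq:J}
J(z,\Delta)=A_\sigma(\Delta)+\E\,r_{z,s}(m_s(\Delta))-K
\end{equation}
to type \(\Delta\). Rents are nonnegative, so setting \(K=\kappa(\sigma)\) gives the second inequality in \eqref{eq:main}. The statement about the agent's payoff follows from Lemma~\ref{lem:regular}. It remains to prove the first inequality.

\emph{A chain of nearly flat tasks.} Call a task \emph{regular} if the conclusion of Lemma~\ref{lem:regular} holds for it. Regular tasks have probability one, so they are dense in \(T\). Set \(\eta(y)=\eta(1)\) for \(y>1\).

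Fix \(d>\delta\). Let \(c_j=2jd\), and let \(n\) be the largest integer with \(c_n\leq1\). For \(j=0,\dots,n\), choose a regular task \(\Delta^j\) whose returns are all within \(d\) of \(c_j\). Then, ability by ability,
\[
\Delta^0\leq\Delta^1\leq\dots\leq\Delta^n,
\qquad
\Delta^n\geq1-3d.
\]
Write \(y_j=\E\Delta^j(\theta)\). By regularity, the strategy of type \(\Delta^j\) elicits effort at most \(\eta(c_j+d)\). Type \(\Delta^{j-1}\) can copy that strategy, and she then obtains the same joint distribution of ability, effort, and spending. Hence
\[
u(\Delta^j)-u(\Delta^{j-1})
\leq(y_j-y_{j-1})\,\eta(c_j+d)
\leq\int_{y_{j-1}}^{y_j}\eta(y+4d)\dd y,
\]
where the last step uses \(y_{j-1}\geq c_j-3d\). Since spending is nonnegative,
\[
u(\Delta^0)\leq y_0\,\eta(d)+B(\eta(d)).
\]
Adding these inequalities gives
\begin{equation}
\label{eq:top}
u(\Delta^n)
\leq B(\eta(d))+\int_0^{y_n}\eta(y+4d)\dd y
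\leq U(y_n)+4d\,\eta(1)+B(\eta(d)).
\end{equation}

\emph{The top of the chain bounds every rent.} Take any offer \(z\), on or off path, and any \(\Delta\in T\). After every result, \(m_s(\Delta)\leq m_s(\Delta^n)+3d\). By Lemma~\ref{lem:rent}(ii),
\[
r_{z,s}(m_s(\Delta))\leq r_{z,s}(m_s(\Delta^n))+3d\,\eta(1).
\]
Take expectations and apply \eqref{eq:J} to both types. Using \(J(z,\Delta^n)\leq u(\Delta^n)\), \eqref{eq:jensen}, and \eqref{eq:top}, we obtain
\begin{align*}
J(z,\Delta)-A_\sigma(\Delta)
&\leq J(z,\Delta^n)-A_\sigma(\Delta^n)+3d\,\eta(1)\\
&\leq u(\Delta^n)-U(y_n)+3d\,\eta(1)\\
&\leq7d\,\eta(1)+B(\eta(d)).
\end{align*}
Letting \(d\) decrease to \(\delta\) gives \(J(z,\Delta)\leq A_\sigma(\Delta)+\varepsilon\). At an optimal offer, \(J(z,\Delta)=u(\Delta)\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unraveling}]
Here \(\varepsilon=0\), and the right side of \eqref{eq:main} is \(W(\Delta)\). With \eqref{eq:jensen}, this gives \(u(\Delta)=A_\sigma(\Delta)=W(\Delta)\). On almost every task the agent therefore obtains \(W(\Delta)\). Since \(w(e,y)\leq U(y)\), with equality only at \(e=\eta(y)\), there is full diagnosis. Expected spending is
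\[
\E\,v(\eta(\Delta(\theta)),\Delta(\theta))-W(\Delta)=\E P(\eta(\Delta(\theta))).
\]
Finally, Lemma~\ref{lem:regular} gives \(\eta(m_s(\Delta))=\eta(\Delta(\theta))\) almost surely. The result thus determines \(\theta\) if \(\eta\circ\Delta\) is injective.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:public}]
Under hidden difficulty both players obtain \(W(\Delta)\). Under public difficulty the agent obtains some \(A_\sigma(\Delta)\leq W(\Delta)\), and the evaluator can secure \(\E V(\Delta(\theta))\geq W(\Delta)\). The last claim follows from the strict form of Jensen's inequality, since the uninformative test is free.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:advance}]
Under Assumption~\ref{ass:sc}, \(\eta\) is continuous and nondecreasing, \(\eta(0)=0\), and \(w_e(\eta(y),y)\leq0\) for all \(y\). We record two consequences.

First, suppose the agent's belief about the return is supported on \([0,\lambda]\). His expected marginal payoff at \(\eta(\lambda)\) is nonpositive, and it is negative unless the belief is concentrated on \(\lambda\). So his effort is at most \(\eta(\lambda)\). If \(\eta(\lambda)>0\), equality requires him to be sure that the return is \(\lambda\).

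Second, for all \(y\) and \(y'\),
\begin{equation}
\label{eq:ic}
U(y)-\big[v(\eta(y'),y)-k^*(y')\big]
=\int_{y'}^{y}\big[v_y(\eta(t),t)-v_y(\eta(y'),t)\big]\dd t\geq0.
\end{equation}
The function \(k^*\) is continuous, \(k^*(0)=0\), and \eqref{eq:ic} shows that it is nondecreasing.

\emph{Part (i).} Type \(\Delta\) announces her task and makes the stated offer, and the agent believes her. He attributes any other offer, with budget \(K\), to the flat task \(y\one\), where \(y\) is the smallest solution of \(k^*(y)=\min\{K,k^*(1)\}\). After such an offer he supplies \(\eta(y)\) whatever the result. Applying \eqref{eq:ic} ability by ability shows that no offer gives type \(\Delta\) more than \(W(\Delta)\), which is what her own offer gives.

An unexpected offer with \(K\leq k^*(1)\) is optimal for the flat type to whom it is attributed, so she is not eliminated. If \(K>k^*(1)\), no type gains under any best response, because effort never exceeds \(\eta(1)\). So D1 holds.

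\emph{Part (ii).} Fix a separating equilibrium and a task \(\Delta\). Let \(\Delta_j=\min\{\Delta,j/n\}\) for \(j=0,\dots,n\). These tasks belong to \(T\) by Assumption~\ref{ass:ordinal}. Type \(\Delta_0\) elicits no effort, so \(u(\Delta_0)\leq v(0,0)\). Type \(\Delta_j\) elicits at most \(\eta(j/n)\) after every result. Since type \(\Delta_{j-1}\) can copy her offer,
\[
u(\Delta_j)-u(\Delta_{j-1})
\leq\E\int_{\Delta_{j-1}(\theta)}^{\Delta_j(\theta)}v_y(\eta(j/n),t)\dd t.
\]
Summing over \(j\) gives
\[
u(\Delta)\leq v(0,0)+\E\int_0^{\Delta(\theta)}v_y\big(\eta(\lceil nt\rceil/n),t\big)\dd t.
\]
By uniform continuity, the right side converges to \(W(\Delta)\).

\emph{Part (iii).} By (i) and (ii), a separating equilibrium is least-cost exactly when \(u=W\) on \(T\). Fix such an equilibrium, a task \(\Delta\), and an optimal offer after which the agent is sure of \(\Delta\). Let \(y_1>\dots>y_N\) be the distinct returns of \(\Delta\).

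Suppose \(y_j>0\). For small \(\gamma>0\), lowering the return \(y_j\) to \(y_j-\gamma\) and leaving the others unchanged gives a task in \(T\). That type can copy the offer. Because \(u=W\) for both types, it follows that
\[
\E\big[v(e,y_j)-v(e,y_j-\gamma)\mid\Delta(\theta)=y_j\big]\geq U(y_j)-U(y_j-\gamma).
\]
Divide by \(\gamma\) and let \(\gamma\) tend to zero:
\begin{equation}
\label{eq:level}
\E\big[v_y(e,y_j)\mid\Delta(\theta)=y_j\big]\geq v_y(\eta(y_j),y_j).
\end{equation}

We now proceed downward from \(j=1\). Suppose that each result possible at a return above \(y_j\) reveals that return exactly. Any result possible at a return of \(y_j\) or less then rules out the higher returns, and elicits at most \(\eta(y_j)\). If \(\eta(y_j)=0\), all remaining abilities supply zero effort, as full diagnosis requires. If \(\eta(y_j)>0\), then \(y_j>0\). Since \(v_y\) is strictly increasing in effort, \eqref{eq:level} forces \(e=\eta(y_j)\) after every result possible at \(y_j\). By the first observation of this proof, each such result reveals \(y_j\) exactly, and the induction continues.
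\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Denote \eqref{eq:maxmin} by \(u^*(\Delta)\). It is nonnegative because the uninformative test is free.

\emph{Upper bound.} In a separating equilibrium, a flat type \(y<x\) elicits no effort and obtains at most zero. Suppose type \(\Delta\) runs \(\sigma\) with budget \(K\) and elicits effort with probability \(q\). The flat type could obtain \(yq-K\) by copying her. Letting \(y\) rise to \(x\) gives \(K\geq xq\). Since also \(K\geq\kappa(\sigma)\), type \(\Delta\) obtains at most \(\min\{R_\sigma(\Delta),S_\sigma(\Delta)\}\).

\emph{Attainment.} Let each type announce her task, run the first maximizer of \eqref{eq:maxmin} in a fixed order, and set \(K=\max\{xq,\kappa(\sigma)\}\). The agent believes these offers and attributes all others to the zero task. Type \(\Delta\) then obtains \(u^*(\Delta)\), and unexpected offers yield at most zero.

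Suppose type \(\Delta'\) copies another type's offer, with test \(\sigma\). Let \(Q\) be the set of results after which the agent works. She obtains
\[
\min\Big\{\E\big[(\Delta'(\theta)-x)\,\mathbb{I}\{s\in Q\}\big],\ \E\big[\Delta'(\theta)\,\mathbb{I}\{s\in Q\}\big]-\kappa(\sigma)\Big\}.
\]
If this is nonpositive, she does not gain. If it is positive, consider the merged test \(\sigma'\) that reports only whether \(s\in Q\). An agent who knows \(\Delta'\) works on learning that \(s\in Q\), because the first term is positive. So \(R_{\sigma'}(\Delta')\) is at least the first term, and \(S_{\sigma'}(\Delta')\) is at least the second. The deviation yields at most \(u^*(\Delta')\).

The construction is therefore a least-cost separating equilibrium. By the upper bound, every such equilibrium uses maximizers of \eqref{eq:maxmin}.

\emph{Comparison.} Fix a task, let \(\sigma\) attain \eqref{eq:maxmin}, and let \(\tau\) maximize \(S\). If \(R_\tau\leq S_\tau\), then \(R_\sigma\geq\min\{R_\sigma,S_\sigma\}\geq R_\tau\). Otherwise \(S_\sigma\geq\min\{R_\sigma,S_\sigma\}\geq S_\tau\), so \(\sigma\) is itself optimal on the public task.
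\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
\emph{Part (i).} Type \(\Delta\) announces her task, runs the uninformative test with budget \(k^*(\E\Delta(\theta))\), and is believed. She obtains \(U(\E\Delta(\theta))\). Other offers are attributed to flat tasks as in the proof of Theorem~\ref{thm:advance}(i). Every offer then elicits some constant effort \(\eta(y)\) and costs at least \(k^*(y)\). By linearity and \eqref{eq:ic}, no deviation is profitable. Flat types have the same payoffs as in that proof, and D1 holds by the same two cases.

\emph{Part (ii).} Let
\[
G_\sigma(t)=\E\big[m_s(\Delta^*)\,\eta(t\,m_s(\Delta^*))\big],
\qquad
G(t)=\max_{\sigma}G_\sigma(t).
\]
The function \(G\) is continuous and nondecreasing. On the public task \(t\Delta^*\), the test \(\sigma\) is worth \(tG_\sigma(t)\).

In a separating equilibrium in which type \(t\) runs \(\sigma\), the option to copy gives
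\[
u(t)-u(t')\leq(t-t')G_\sigma(t)\leq(t-t')G(t)
\qquad(t'<t).
\]
As \(u(0)\leq0\), summing over fine partitions gives \(u(t)\leq\int_0^tG\). The bound is attained when type \(t\) announces her task and runs a maximizer of \(G_\sigma(t)\) with budget \(tG(t)-\int_0^tG\geq0\), and all other offers are attributed to \(t=0\). Monotonicity of \(G\) makes imitation unprofitable. In any equilibrium that attains the bound, dividing the display by \(t-t'\) and letting \(t'\) rise to \(t\) gives \(G_\sigma(t)=G(t)\).

\emph{Part (iii).} Let \(\bar e=1\), \(w(e,y)=ye-e^2/2\), and \(v(e,y)=e\,g(y)\) with \(g(y)=3y-y^2\). Effort equals the expected return, \(k^*(y)=\int_0^yg\), and \(U(1)=5/6\). There are two equally likely abilities, and the menu consists of the uninformative and perfect tests, both free. The task \(\Delta^*=(0,1)\) has probability \(81/121\). The remaining probability \(40/121\) is uniform on the flat tasks. Put \(e_0=9/20\).

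All types make one common offer, with the uninformative test and a zero budget. Announcements are constant and are ignored. After this offer, \(\Delta^*\) and the flat types \(y\leq e_0\) spend nothing. The expected return in this pool is \(e_0\), because
\[
81\left(\tfrac12-e_0\right)=40\int_0^{e_0}(e_0-y)\dd y.
\]
A flat type \(y>e_0\) spends \(\int_{e_0}^yg\) and is identified. Spending above \(\int_{e_0}^1g\) is attributed to the flat type \(1\). Effort above \(e_0\) thus has marginal price \(g(e)\). Its marginal value is \(g(y)\) to flat type \(y\), and it is \(1<g(e_0)\) to \(\Delta^*\). So these follow-ups are optimal.

After any other offer and any result, spending \(k\) is attributed to the flat type \(y\) with \(k^*(y)=\min\{k,k^*(1)\}\), and each type optimizes against this schedule. By \eqref{eq:ic}, such an offer gives type \(\Delta\) at most \(W(\Delta)\). Flat type \(y\) obtains at least \(U(y)\) on path, since there she can get effort at least \(y\) for at most \(k^*(y)\). Type \(\Delta^*\) obtains \(9/20>5/12=W(\Delta^*)\). So no type deviates.

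After every follow-up, either the belief is concentrated on types for whom that follow-up is optimal, or no type could gain under any response. Hence D1 holds. On task \(\Delta^*\) effort is always \(9/20\), whereas full diagnosis requires \(0\) or \(1\).
\end{proof}

\end{document}
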